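\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage{thmtools,thm-restate}
\usepackage[hypertexnames=false]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\ST}{ST}
\DeclareMathOperator{\sign}{sign}

\title{A short proof of Jacobian convergence\\ in unrolled dictionary learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unrolled dictionary learning fits a dictionary by differentiating through the iterations of a sparse coding algorithm such as ISTA.
A theorem of Mal\'ezieux, Moreau and Kowalski gives a recursion for the weak Jacobians of these iterates and states that they converge to the weak Jacobian of the Lasso solution, which has a closed form.
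The difficulty comes from the kinks of the soft-thresholding.
Known proofs either avoid them through support identification, which requires a non-degeneracy condition, or handle them with set-valued derivatives.
This work uses only the fact that a differentiable function has zero gradient at a local minimum.
It follows that the Jacobian of the solution is a fixed point of the recursion for every support that ISTA can visit near the solution, and convergence is obtained by subtracting two equations.
The proof applies at every dictionary where the solution is differentiable, hence almost everywhere, and it gives a linear rate.
\end{abstract}

\section{Introduction}

Many signals, from natural images \citep{olshausen} to brain recordings \citep{dupre}, are well described by a few recurring patterns.
Dictionary learning looks for these patterns as the columns of a matrix $D\in\R^{m\times n}$.
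In its Lasso-based form, with $\lambda>0$, a signal $y\in\R^m$ is represented by a minimizer $z^*(D)$ of
\begin{equation}\label{eq:lasso}
  F(z,D)\triangleq f(z,D)+\lambda\norm{z}_1,
  \qquad f(z,D)\triangleq\tfrac12\norm{Dz-y}^2 .
\end{equation}
Optimizing $D$ is then a bi-level problem.
Unrolling \citep{gregor} replaces $z^*(D)$ by an iterate of ISTA \citep{daubechies},
\begin{equation}\label{eq:ista}
  z_0=0,\qquad z_{N+1}=\ST_\tau\big(u(z_N,D)\big),\qquad
  u(z,D)\triangleq z-\tfrac1L D^\top(Dz-y),
\end{equation}
where $1/L$ is the step size, $\tau=\lambda/L$, and $\ST_\tau(t)=\sign(t)(|t|-\tau)_+$ acts on each coordinate.
One then needs to know whether the Jacobian of $z_N$ approximates that of $z^*$.
This is the subject of the main theorem of \citet[Section~2]{malezieux}.
Their proof derives a recursion for the Jacobian entry by entry and asserts its convergence.
Their subsequent error bounds give convergence once the iterates have the support of $z^*$.

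Two ways of proving such limits are known.
The first shows that the support is identified after finitely many steps, after which the iteration is smooth \citep{bertrand20,bertrand22,tolooshams,mehmood}.
Identification relies on a non-degeneracy condition, which is not among the hypotheses of the theorem, so this route also has to show that degenerate dictionaries are negligible.
The second, due to \citet{bpv} and sharpened by \citet{grazzi}, is the closest to this work.
It gives convergence almost everywhere without non-degeneracy, and it applies to the Lasso under the rank condition of \citet{blps}.
It rests on the conservative calculus of \citet{bp}, a fixed point theorem for compact sets of matrices, and a proof that this fixed point is again conservative.
Both routes cover many algorithms besides ISTA.

In this work, we show that ISTA requires neither support identification nor set-valued derivatives.
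When a coordinate is exactly at the threshold, and both the input and the output of the thresholding are differentiable, both derivatives vanish.
This is a pointwise form of the classical fact that a gradient vanishes almost everywhere on a level set \citep{evans}, which \citet{berner} used to differentiate ReLU networks of finite depth.
Our contribution is to apply it to the fixed point equation as well, so that one lemma gives the recursion, the closed form and the identity behind the convergence.
In Section~\ref{sec:jacobian}, we state the theorem and the two lemmas that prove it.
In Section~\ref{sec:practice}, we examine its hypotheses and its scope.

\section{Jacobian estimation in unrolled dictionary learning}
\label{sec:jacobian}

We fix $y$ and $\lambda$.
As in \citet{malezieux}, $L$ is held constant when differentiating.
Weak Jacobians are defined almost everywhere on open sets, so we state their standing assumption on an open set $\Omega\subset\R^{m\times n}$:
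\begin{quote}
(H)\quad For each $D\in\Omega$, the minimizer $z^*(D)$ is unique, and $D_{:,S^*}^\top D_{:,S^*}$ is invertible, where $S^*$ is its support.
\end{quote}
One can always take $\Omega$ of full measure (Proposition~\ref{prop:generic}).
We write $D_l\in\R^n$ for the $l$-th row of $D$ seen as a column vector, $S_N$ for the support of $z_N$, and $P_A$ for the diagonal projection on the coordinates in $A$.
Norms are Euclidean for vectors and spectral for matrices.
Let
\[
  W_D\triangleq I_n-\tfrac1L D^\top D,\qquad
  B_l(z)\triangleq D_lz^\top+(D_l^\top z-y_l)I_n .
\]
Since $\nabla_1f(z,D)=\sum_k D_k(D_k^\top z-y_k)$, the matrix $B_l(z)$ is the Jacobian of $\nabla_1 f$ with respect to $D_l$.
\citet{malezieux} control the error of the unrolled gradient by
$R(J,S)=J^+\big(\nabla^2_{1,1}f(z^*,D)\odot\mathbf 1_S\big)+\nabla^2_{2,1}f(z^*,D)\odot\mathbf 1_S$,
where $J^+$ is the adjoint of $J=(J_l)_{l\le m}$.
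The block of $R$ associated with the row $l$ is
\begin{equation}\label{eq:R}
  R_l(J,S)=\big(D^\top DJ_l+B_l(z^*)\big)^\top P_S .
\end{equation}

\begin{restatable}{theorem}{thmMain}\label{thm:main}
Assume (H).
\begin{itemize}
\item[(i)] Each $z_N$ is locally Lipschitz on $\R^{m\times n}$. Its weak Jacobian with respect to $D_l$ is given by $J_l^0=0$ and
\begin{equation}\label{eq:rec}
  J_l^{N+1}=P_{S_{N+1}}\Big(J_l^N-\tfrac1L\big(B_l(z_N)+D^\top DJ_l^N\big)\Big).
\end{equation}
\item[(ii)] The map $z^*$ is locally Lipschitz on $\Omega$, so it has a weak Jacobian $J^*$. At every $D\in\Omega$ where $z^*$ is differentiable, hence almost everywhere, the rows of $J_l^*$ outside $S^*$ vanish,
\begin{equation}\label{eq:closed}
  (J_l^*)_{S^*}=-(D_{:,S^*}^\top D_{:,S^*})^{-1}\big(B_l(z^*)\big)_{S^*},
  \qquad\text{and}\qquad R(J^*,S^*)=0 .
\end{equation}
\item[(iii)] At every such $D$ and for every $L>\norm{D}^2/2$, the sequence defined by \eqref{eq:rec} converges to $J_l^*$. More precisely, $\norm{J_l^N-J_l^*}=O(N\rho^N)$ for some $\rho<1$.
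\end{itemize}
\end{restatable}

Theorem~\ref{thm:main} contains each assertion of the theorem of \citet{malezieux}.
The exceptional set in (iii) does not depend on $L$, so their choice $L=\norm{D}^2$ is included.
All proofs are in Appendix~\ref{sec:proofs}.
They use three standard facts.
\begin{itemize}
\item[(F1)] \emph{Optimality conditions.} A code $z$ minimizes $F(\cdot,D)$ if and only if its correlation vector $c=D^\top(y-Dz)$ satisfies $c_j=\lambda\sign(z_j)$ where $z_j\ne0$ and $|c_j|\le\lambda$ elsewhere. For any $L>0$, this is equivalent to $z=\ST_\tau(u(z,D))$.
\item[(F2)] \emph{Convergence of ISTA.} If $L>\norm{D}^2/2$, then $z_N$ converges to a minimizer of $F(\cdot,D)$ \citep[Theorem~3.4]{combettes}.
\item[(F3)] \emph{Rademacher's theorem.} A locally Lipschitz map on an open subset of a Euclidean space is differentiable almost everywhere, and its derivative is its weak derivative \citep{evans}.
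\end{itemize}

\paragraph{Differentiating one iteration.}
Recursions such as \eqref{eq:rec} go back to \citet{deledalle}.
They mask the coordinates that are exactly at the threshold.
Lemma~\ref{lem:step} shows that one is free to mask these coordinates or not.

\begin{restatable}{lemma}{lemStep}\label{lem:step}
Let $z(\cdot)$ be a map defined near $D$, and set $v(D')=u(z(D'),D')$ and $\tilde z=\ST_\tau(v)$.
Suppose that $z$ and $\tilde z$ are differentiable at $D$, with Jacobians $J_l$ and $\tilde J_l$ with respect to $D_l$.
Then, at $D$,
\[
  \tilde J_l=P_A\big(W_DJ_l-\tfrac1LB_l(z)\big)
  \qquad\text{whenever}\qquad
  \{j:|v_j|>\tau\}\subset A\subset\{j:|v_j|\ge\tau\}.
\]
\end{restatable}

Taking $z=z_N$ gives \eqref{eq:rec}.
Now take $z=\tilde z=z^*$.
Let $c$ be the correlation vector of $z^*$, and let $E=\{j:|c_j|=\lambda\}$ be the equicorrelation set.
By (F1), the vector $u^*\triangleq u(z^*,D)=z^*+c/L$ satisfies
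\begin{equation}\label{eq:sets}
  S^*=\{j:|u_j^*|>\tau\},\qquad E=\{j:|u_j^*|\ge\tau\}.
\end{equation}
Therefore, wherever $z^*$ is differentiable,
\begin{equation}\label{eq:common}
  J_l^*=P_A\big(W_DJ_l^*-\tfrac1LB_l(z^*)\big)
  \qquad\text{for all $A$ with } S^*\subset A\subset E .
\end{equation}

\paragraph{Convergence of the Jacobian.}
The choice $A=S^*$ in \eqref{eq:common} gives \eqref{eq:closed}.
For large $N$, the choice $A=S_{N+1}$ is also allowed, because these supports end up between $S^*$ and $E$, as observed by \citet{hale}.
We can thus subtract \eqref{eq:common} from \eqref{eq:rec} with the same mask on both sides, whether or not the supports settle.
It remains to check that the resulting equation is contracting and that $z^*$ is differentiable almost everywhere.
One estimate gives both.

\begin{restatable}{lemma}{lemContraction}\label{lem:contraction}
Assume (H), and let $D\in\Omega$ and $L>\norm{D}^2/2$.
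Then $\rho\triangleq\norm{W_DP_E}<1$, and $z^*$ is Lipschitz near $D$.
\end{restatable}

Stability results of this kind are known from variational analysis \citep{berk,nghia}.
We give a direct proof.
Table~\ref{tab:compare} shows which parts of the earlier arguments Lemma~\ref{lem:step} replaces.

\begin{table}[t]
\centering\small
\begin{tabularx}{\linewidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}Xl@{}}
\toprule
Step & Support identification & Conservative calculus & This work\\
\midrule
Recursion & Chain rule for weak derivatives & Chain rule for conservative Jacobians & Lemma~\ref{lem:step}\\
Equation for $J^*$ & Locally constant support, implicit differentiation & Conservativity of a set-valued fixed point & Lemma~\ref{lem:step}\\
Kinks at $z^*$ & Extra hypothesis or genericity argument & Conservative Jacobians are singletons almost everywhere & Lemma~\ref{lem:step}\\
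Contraction on & Matrices & Compact sets of matrices & Matrices\\
\bottomrule
\end{tabularx}
\caption{Ingredients of the three routes to Theorem~\ref{thm:main}.}
\label{tab:compare}
\end{table}

\section{Jacobian convergence in practice}
\label{sec:practice}

This section describes the dictionaries to which Theorem~\ref{thm:main} applies.
Nothing in it is used in the proof.

\paragraph{The standing assumption.}
The following fact is essentially due to \citet{tibshirani}.
It implies that the conclusions of Theorem~\ref{thm:main} hold for almost every $D\in\R^{m\times n}$, whatever $y$ and $\lambda$.

\begin{restatable}{proposition}{propGeneric}\label{prop:generic}
Assumption (H) holds on an open set whose complement has Lebesgue measure zero.
\end{restatable}

In general, one cannot work on the whole space.
Take $m=1$, $n=2$, $y=2$, $\lambda=1$ and $D=(a,b)$ near $(1,1)$.
Then $z^*=((2a-1)/a^2,\,0)$ if $a>b$, and $z^*=(0,\,(2b-1)/b^2)$ if $b>a$.
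This map jumps across the line $a=b$, so it has no weak Jacobian around $(1,1)$.
At that point, $(1,0)$ and $(0,1)$ are both minimizers.
Invertibility on the support of one minimizer thus does not ensure uniqueness, which is why (H) lists both properties.

\paragraph{Exceptional dictionaries.}
The recursion need not converge to the closed form at every point of $\Omega$.
Take
\[
  D=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad
  y=\begin{pmatrix}3\\2\end{pmatrix},\qquad \lambda=3,\qquad L=\norm{D}^2=9 .
\]
As $D$ is invertible, (H) holds around it.
We have $z^*=(1,0)$ and $c=(3,3)$.
By induction, $z_N=(1-q^N/2,\;q^N/2)$ for $N\ge1$, where $q=\norm{W_D}=8/9$.
The support is never identified, all masks in \eqref{eq:rec} equal $I_2$, and
\[
  J_1^N\longrightarrow-(D^\top D)^{-1}B_1(z^*)=-\frac19\begin{pmatrix}1&4\\1&-5\end{pmatrix}.
\]
The second row is not zero, although $S^*=\{1\}$.
By Theorem~\ref{thm:main}, this can only happen where $z^*$ is not differentiable.

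\paragraph{Structured dictionaries.}
Normalized or convolutional dictionaries form null sets, so it is useful to work directly with their parameters.
Let $\theta\mapsto D(\theta)$ be a $C^1$ map from an open subset of $\R^p$ to $\Omega$, with $L>\norm{D(\theta)}^2/2$.
The maps $z_N$ and $z^*$ are locally Lipschitz in $\theta$.
Replace $B_l(z)$ by the Jacobian of $\theta\mapsto\nabla_1f(z,D(\theta))$, which is still affine in $z$.
The proofs of Lemma~\ref{lem:step} and Theorem~\ref{thm:main} are otherwise unchanged, and the Jacobians converge for almost every $\theta$.
This holds even when non-degeneracy fails on the whole family.
For instance, replacing the second column above by $(1+\theta,2-\theta)^\top$ gives $E\ne S^*$ for all $|\theta|<1$.

\section{Conclusion}

Wherever the Lasso solution is differentiable, its Jacobian does not depend on how the coordinates at the threshold are treated.
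This reduces the convergence of unrolled Jacobians to a linear contraction estimate.
The argument uses the coordinate-wise form of the soft-thresholding, and it does not replace the general theories for other regularizers.
It is also asymptotic, and says nothing about the instabilities that \citet{malezieux} observe before the iterates approach the solution.

\begin{thebibliography}{99}\small

\bibitem[Berk et~al.(2022)]{berk}
A.~Berk, S.~Brugiapaglia, and T.~Hoheisel.
LASSO reloaded: a variational analysis perspective with applications to compressed sensing.
arXiv:2205.06872, 2022.

\bibitem[Berner et~al.(2019)]{berner}
J.~Berner, D.~Elbr\"achter, P.~Grohs, and A.~Jentzen.
Towards a regularity theory for ReLU networks -- chain rule and global error estimates.
arXiv:1905.04992, 2019.

\bibitem[Bertrand et~al.(2020)]{bertrand20}
Q.~Bertrand, Q.~Klopfenstein, M.~Blondel, S.~Vaiter, A.~Gramfort, and J.~Salmon.
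Implicit differentiation of Lasso-type models for hyperparameter optimization.
In \emph{ICML}, 2020.

\bibitem[Bertrand et~al.(2022)]{bertrand22}
Q.~Bertrand, Q.~Klopfenstein, M.~Massias, M.~Blondel, S.~Vaiter, A.~Gramfort, and J.~Salmon.
Implicit differentiation for fast hyperparameter selection in non-smooth convex learning.
\emph{Journal of Machine Learning Research}, 23, 2022.

\bibitem[Bolte and Pauwels(2021)]{bp}
J.~Bolte and E.~Pauwels.
Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning.
\emph{Mathematical Programming}, 188, 2021.

\bibitem[Bolte et~al.(2021)]{blps}
J.~Bolte, T.~Le, E.~Pauwels, and A.~Silveti-Falls.
Nonsmooth implicit differentiation for machine learning and optimization.
arXiv:2106.04350, 2021.

\bibitem[Bolte et~al.(2022)]{bpv}
J.~Bolte, E.~Pauwels, and S.~Vaiter.
Automatic differentiation of nonsmooth iterative algorithms.
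arXiv:2206.00457, 2022.

\bibitem[Combettes and Wajs(2005)]{combettes}
P.~L. Combettes and V.~R. Wajs.
Signal recovery by proximal forward-backward splitting.
\emph{Multiscale Modeling and Simulation}, 4(4), 2005.

\bibitem[Daubechies et~al.(2004)]{daubechies}
I.~Daubechies, M.~Defrise, and C.~De~Mol.
An iterative thresholding algorithm for linear inverse problems with a sparsity constraint.
\emph{Communications on Pure and Applied Mathematics}, 57(11), 2004.

\bibitem[Deledalle et~al.(2014)]{deledalle}
C.-A. Deledalle, S.~Vaiter, J.~Fadili, and G.~Peyr\'e.
Stein Unbiased GrAdient estimator of the Risk (SUGAR) for multiple parameter selection.
\emph{SIAM Journal on Imaging Sciences}, 7(4), 2014.

\bibitem[Dupr\'e~la~Tour et~al.(2018)]{dupre}
T.~Dupr\'e~la~Tour, T.~Moreau, M.~Jas, and A.~Gramfort.
Multivariate convolutional sparse coding for electromagnetic brain signals.
In \emph{NeurIPS}, 2018.

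\bibitem[Evans and Gariepy(1992)]{evans}
L.~C. Evans and R.~F. Gariepy.
\emph{Measure Theory and Fine Properties of Functions}.
CRC Press, 1992.

\bibitem[Grazzi et~al.(2024)]{grazzi}
R.~Grazzi, M.~Pontil, and S.~Salzo.
Nonsmooth implicit differentiation: deterministic and stochastic convergence rates.
arXiv:2403.11687, 2024.

\bibitem[Gregor and LeCun(2010)]{gregor}
K.~Gregor and Y.~LeCun.
Learning fast approximations of sparse coding.
In \emph{ICML}, 2010.

\bibitem[Hale et~al.(2008)]{hale}
E.~T. Hale, W.~Yin, and Y.~Zhang.
Fixed-point continuation for $\ell_1$-minimization: methodology and convergence.
\emph{SIAM Journal on Optimization}, 19(3), 2008.

\bibitem[Mal\'ezieux et~al.(2022)]{malezieux}
B.~Mal\'ezieux, T.~Moreau, and M.~Kowalski.
Understanding approximate and unrolled dictionary learning for pattern recovery.
In \emph{ICLR}, 2022. arXiv:2106.06338.

\bibitem[Mehmood and Ochs(2022)]{mehmood}
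S.~Mehmood and P.~Ochs.
Fixed-point automatic differentiation of forward--backward splitting algorithms for partly smooth functions.
arXiv:2208.03107, 2022.

\bibitem[Nghia(2024)]{nghia}
T.~T.~A. Nghia.
Geometric characterizations of Lipschitz stability for convex optimization problems.
arXiv:2402.05215, 2024.

\bibitem[Olshausen and Field(1997)]{olshausen}
B.~A. Olshausen and D.~J. Field.
Sparse coding with an overcomplete basis set: a strategy employed by V1?
\emph{Vision Research}, 37(23), 1997.

\bibitem[Tibshirani(2013)]{tibshirani}
R.~J. Tibshirani.
The lasso problem and uniqueness.
\emph{Electronic Journal of Statistics}, 7, 2013.

\bibitem[Tolooshams and Ba(2022)]{tolooshams}
B.~Tolooshams and D.~Ba.
Stable and interpretable unrolled dictionary learning.
\emph{Transactions on Machine Learning Research}, 2022.

\end{thebibliography}

\appendix

\section{Proofs of theoretical results}
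\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:step}}

\lemStep*

By the ordinary chain rule, $v$ is differentiable at $D$, and its Jacobian with respect to $D_l$ is $W_DJ_l-\frac1LB_l(z)$.
We compare the gradients of $\tilde z_j$ and $v_j$ at $D$.
\begin{itemize}
\item If $|v_j(D)|>\tau$, then $\tilde z_j-v_j$ is constant near $D$, so $\nabla\tilde z_j=\nabla v_j$.
\item If $|v_j(D)|<\tau$, then $\tilde z_j$ vanishes near $D$, so $\nabla\tilde z_j=0$.
\item If $v_j(D)=\tau$, then $\tilde z_j=\max(0,v_j-\tau)$ near $D$.
The functions $\tilde z_j$ and $\tilde z_j-(v_j-\tau)$ are non-negative near $D$ and vanish at $D$, so both have zero gradient there.
Thus $\nabla\tilde z_j=\nabla v_j=0$, and row $j$ of the identity holds whether or not $j\in A$.
The case $v_j(D)=-\tau$ follows by changing signs. \qed
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:contraction}}

\lemContraction*

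\paragraph{Contraction.}
We first rescale the columns of $D$ so that $E$ becomes the support of the solution.
Let $s=P_Ec/\lambda$.
For $\varepsilon>0$, the code $z^\varepsilon=z^*+\varepsilon s$ has sign vector $s$ by (F1), and $c^\varepsilon=D^\top(y-Dz^\varepsilon)$ tends to $c$ as $\varepsilon\to0$.
Let $\Lambda$ be the diagonal matrix with entries $c_j/c_j^\varepsilon$ on $E$ and $1$ elsewhere, so that $\Lambda\to I_n$.
Fix $\varepsilon$ so small that these entries are positive, $D\Lambda\in\Omega$, and $|c_j^\varepsilon|<\lambda$ for $j\notin E$.

For the dictionary $D\Lambda$, the code $\Lambda^{-1}z^\varepsilon$ has sign vector $s$ and correlation vector $\Lambda c^\varepsilon$.
The latter equals $\lambda s$ on $E$ and $c^\varepsilon$ elsewhere.
By (F1), this code is $z^*(D\Lambda)$.
Its support is $E$, so (H) shows that $(D\Lambda)_{:,E}$ is injective, and hence so is $D_{:,E}$.

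The matrix $W_D$ is symmetric with eigenvalues in $(-1,1]$, and it fixes exactly the vectors of $\ker D$.
Thus $\norm{W_Dx}<\norm{x}$ whenever $Dx\neq0$, and in particular for every unit vector $x$ supported in $E$.
By compactness, $\rho<1$.

\paragraph{Lipschitz bound.}
The map $z^*$ is bounded, since $\lambda\norm{z^*}_1\le\frac12\norm{y}^2$.
It is continuous on $\Omega$, because limits of minimizers are minimizers and these are unique.
Fix $\rho'\in(\rho,1)$.
For $D'$ in a small ball around $D$, we have $\norm{W_{D'}P_E}\le\rho'$.
Moreover, the strict inequalities $|c_j|<\lambda$ for $j\notin E$ persist, so $z^*(D')$ is supported in $E$.
Let $D',D''$ be in this ball, with solutions $z',z''$.
By (F1), and since $\ST_\tau$ is $1$-Lipschitz,
\begin{align*}
  \norm{z'-z''}
  &\le\norm{W_{D'}(z'-z'')}+\norm{u(z'',D')-u(z'',D'')}\\
  &\le\rho'\norm{z'-z''}+C\norm{D'-D''},
\end{align*}
where $C$ is uniform on the ball because $u$ is polynomial and $z^*$ is bounded.
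Hence $z^*$ is $C/(1-\rho')$-Lipschitz on the ball. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\thmMain*

\paragraph{(i)}
Each $z_N$ is a composition of polynomial maps and soft-thresholdings, so it is locally Lipschitz.
By (F3), all the $z_N$ are differentiable outside one null set, and their derivatives are their weak derivatives.
Outside this set, Lemma~\ref{lem:step} with $z=z_N$ and $A=S_{N+1}$ gives \eqref{eq:rec}.

\paragraph{(ii)}
The map $z^*$ does not depend on $L$, so Lemma~\ref{lem:contraction} shows that it is locally Lipschitz on all of $\Omega$, and (F3) applies.
Let $D$ be a point of differentiability.
By (F1) and \eqref{eq:sets}, Lemma~\ref{lem:step} with $z=\tilde z=z^*$ gives \eqref{eq:common}.
For $A=S^*$, this shows that $J_l^*=P_{S^*}J_l^*$, and then that
\[
  P_{S^*}\big(D^\top DJ_l^*+B_l(z^*)\big)=0 .
\]
By \eqref{eq:R}, the transpose of this identity is $R_l(J^*,S^*)=0$.
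Its rows in $S^*$ read $D_{:,S^*}^\top D_{:,S^*}(J_l^*)_{S^*}=-(B_l(z^*))_{S^*}$, which gives \eqref{eq:closed}.

\paragraph{(iii)}
By (F2), $u(z_N,D)\to u^*$.
By \eqref{eq:sets}, there is thus an index $K$ such that $S^*\subset S_N\subset E$ for all $N\ge K$.
For $N\ge K$, subtract \eqref{eq:common} with $A=S_{N+1}$ from \eqref{eq:rec}:
\[
  J_l^{N+1}-J_l^*=P_{S_{N+1}}\Big(W_D(J_l^N-J_l^*)-\tfrac1L\big(B_l(z_N)-B_l(z^*)\big)\Big).
\]
We have $\norm{P_{S_{N+1}}W_D}\le\norm{P_EW_D}=\rho$, and $z_N-z^*$ is supported in $E$.
Therefore
\begin{align*}
  \norm{J_l^{N+1}-J_l^*}&\le\rho\norm{J_l^N-J_l^*}+\tfrac2L\norm{D_l}\norm{z_N-z^*},\\
  \norm{z_{N+1}-z^*}&\le\norm{W_D(z_N-z^*)}\le\rho\norm{z_N-z^*}.
\end{align*}
By induction on $k\ge1$,
\[
  \norm{J_l^{K+k}-J_l^*}\le\rho^k\norm{J_l^K-J_l^*}+\tfrac2L\,k\rho^{k-1}\norm{D_l}\norm{z_K-z^*},
\]
and $\rho<1$ by Lemma~\ref{lem:contraction}. \qed

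\subsection{Proof of Proposition~\ref{prop:generic}}

\propGeneric*

Consider the square minors of $D$, together with the determinants $\det[D_{:,T}^\top,\,s]$ for $|T|=m+1$ and $s\in\{-1,1\}^{m+1}$.
These are finitely many non-zero polynomials in $D$, so the set where none of them vanishes is open and has full measure.
Let $D$ be in this set, and let $z$ be a minimizer of $F(\cdot,D)$ with support $S$.
If $S$ contained a set $T$ of size $m+1$, the relation $D_{:,T}^\top(y-Dz)=\lambda\sign(z_T)$ would make one of the determinants vanish.
Hence $|S|\le m$, the matrix $D_{:,S}$ is injective, and
\[
  z_S=(D_{:,S}^\top D_{:,S})^{-1}\big(D_{:,S}^\top y-\lambda\sign(z_S)\big).
\]
Each minimizer is thus determined by its sign vector.
The set of minimizers is finite, convex and non-empty, so it is a single point. \qed

\end{document}
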